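# Depth Makes Constant-Step SGD Statistically Adaptive in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Under gradient flow, deeper linear networks learn difficult power-law tasks with a better training-time exponent. Flow time can also be bought by raising the learning rate, so this does not say what depth is worth per sample. We settle that question for online SGD with label noise and a constant learning rate, started from orthogonal upper layers and a zero first layer. For Gaussian inputs with arbitrary covariance, an arbitrary target, and every depth $L\ge2$, we determine the effective learning rate of the network up to logarithmic factors. The result holds as long as the predicted rate stays between the nominal rate and the stability threshold. The effective rate is the smaller of the gradient-flow rate and the rate that balances bias against variance. As a consequence, the current iterate satisfies an oracle inequality at all times in this range simultaneously. On difficult power-law tasks, the depth-dependent exponent governs only a warm-up. Afterwards the loss no longer depends on depth or on the learning rate, and it matches a single-layer model retuned for each sample size. For eigenvalues $i^{-a}$ with $1/2<a\le1$, this is the minimax rate.

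## 1 Introduction

A scaling law is useful when it relates the loss to a resource that has to be paid for. Watanabe, Karakida and Teramae (2026) proved that gradient flow on a linear network of depth $L$ has loss $t^{-pL/[1+p(L-1)]}$ on tasks with source exponent $p<1$. This improves on the single-layer law $t^{-p}$ and extends the two-layer prediction of Bordelon, Atanasov and Pehlevan (2025). The gain comes from a preconditioner that grows with the predictor, and so acts like a growing learning rate. They list finite samples and discrete-time stochastic optimization among the open directions.

With noisy samples, a growing learning rate looks harmful. The best rate for a single layer decreases with the sample size, at a speed that depends on the unknown spectrum and target. One might therefore expect depth to hurt.

We prove the opposite. Gradient noise unbalances the layers, and the imbalance lowers the effective rate by the statistically correct amount. Our contributions are the following.

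- **The effective learning rate obeys an explicit law on every spectrum.** It is the minimum of a depth-dependent gradient-flow term and a depth-independent statistical term (Theorem 4.2). No power law is assumed. The algorithm uses no normalization, clipping, averaging or weight decay.
- **The current iterate satisfies an oracle inequality.** At each step, it competes with the best bias–variance trade-off among those that gradient flow has had time to reach (Theorem 4.3). The variance term is that of single-layer SGD, and it can stay small when the trace of the covariance diverges.
- **On difficult tasks, depth buys adaptivity.** We obtain a two-sided scaling law in the number of samples (Corollary 5.1). A single run attains the optimally tuned rate over a polynomially wide range of sample sizes, and this range widens with depth. For slowly decaying spectra, no estimator has a better exponent (Proposition 5.2).

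## 2 Related Work

**Scaling laws and learning-rate schedules.** Bordelon, Atanasov and Pehlevan (2025) and Bordelon and Pehlevan (2025) study accelerated learning of difficult tasks by dynamical mean-field theory. Watanabe et al. (2026) give rigorous gradient-flow results at every depth, building on the preconditioner of Arora, Cohen and Hazan (2018). We borrow their reparameterized time, their spectral function $S$, and their crossing-time argument for bounding the predictor norm. For fixed features, Bordelon and Mori (2026) and Li et al. (2026) derive optimal schedules from the exponents and the horizon. Lavie, Lauditi and Pehlevan (2026) analyze the effective rate of normalized SGD.

**Noise and layer balance.** It is known that finite steps break the conservation laws of gradient flow (Kunin et al., 2021), that noise selects a balance between layers (Ziyin, Li and Ueda, 2023; Pashakhanloo and Zavatone-Veth, 2026), and that label noise penalizes sharpness (Blanc et al., 2020; Damian, Ma and Lee, 2021). The same force drives our result. Here it competes with the learning of new modes throughout training, and we determine the resulting statistical rate. Nguegnang et al. (2026) prove that SGD on regularized deep linear networks converges to critical points under decreasing step sizes.

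**Self-tuning methods.** Normalization layers tune the learning rate automatically (Wu, Ward and Bottou, 2018; Arora, Li and Lyu, 2019). Parameter-free optimizers are designed to adapt to the norm of an unknown comparator (Orabona, 2014; Ivgi, Hinder and Carmon, 2023), in one case by learning a scalar multiplier (Cutkosky, Defazio and Mehta, 2023). The guarantees of these methods are expressed through squared gradient norms, and hence through the trace of the covariance. For eigenvalues $i^{-a}$ with $a<1$, such bounds grow polynomially with the dimension. Ours have no such factor.

## 3 Problem Setup

**Notation.** The learning rate is $\eta$, and $\Lambda=\log(1/\eta)$. We write $\|h\|_\Sigma^2=h^\top\Sigma h$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors $\Lambda^{\pm C}$. Constants $c,C>0$ depend only on $L$ and on the exponent $A$ below. In Section 5 they may also depend on the parameters of the power law.

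**Data distribution.** Let $x\sim\mathcal N(0,\Sigma)$ and $y=\beta^\top x+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,1)$. We work in an eigenbasis of $\Sigma$ and normalize so that $1=\lambda_1\ge\dots\ge\lambda_d>0$ and $\|\beta\|_\Sigma\le1$. The excess loss is $\mathcal L(\theta)=\frac12\|\beta-\theta\|_\Sigma^2$. For $\tau\ge1$, define
$$
S(\tau)=1+\sum_i\beta_i^2\min\{\lambda_i\tau,1\}^2,\qquad
V(\tau)=\sum_i\min\{\lambda_i\tau,\lambda_i^2\tau^2\},\qquad
F(\tau)=\frac1\tau+\sum_i\frac{\lambda_i\beta_i^2}{1+\lambda_i\tau}.
$$
Here $S$ measures the squared norm of the part of the target learned by time $\tau$. The quantity $V(\tau)/N$ is the variance scale of a single layer that reaches time $\tau$ using $N$ samples. Finally, $F(\tau)=\min_h\{\|\beta-h\|_\Sigma^2+(1+\|h\|^2)/\tau\}$ is the regularized approximation error.

**Model.** The predictor is $\theta=(W_L\cdots W_1)^\top$ with $L\ge2$. The output is scalar, and the hidden layers have an arbitrary common width.

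**Training algorithm and initialization.** All layers are trained by SGD on the squared loss, with constant rate $\eta$ and fresh batches of size $B\ge1$. Initially $W_1=0$, the matrices $W_2,\dots,W_{L-1}$ are orthogonal, and $W_L$ is a unit row vector. We assume that $d,B,1/\lambda_d\le\eta^{-A}$ for an arbitrary fixed $A$.

## 4 The Effective Learning Rate under SGD

**Overview of the analysis.** We split the first layer into signal and noise (Appendix A) and derive a replacement for the conservation law of gradient flow (Appendix B). That law constrains only averages of the effective rate. A maximum principle turns it into bounds that hold at every step (Appendix C). We then bound the loss of the current iterate (Appendix D) and convert to steps and samples (Appendix E).

### 4.1 Effective dynamics

Let $g_n=B^{-1}\sum(y-\theta_n^\top x)x$, where the sum runs over the batch of step $n$.

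**Lemma 4.1 (Effective dynamics).** *We have $\theta_n=b_nw_n$ with $b_n=\sigma_n^{L-1}$, where $w_0=0$, $\sigma_0=1$, and*
$$
w_{n+1}=w_n+\eta b_ng_n,\qquad \sigma_{n+1}=\sigma_n+\eta\sigma_n^{L-2}w_n^\top g_n .
$$

The first-layer update moves the predictor by $\gamma_ng_n$, where
$$
\gamma_n=\eta b_n^2=\eta\|W_L\cdots W_2\|^2 .
$$
We call $\gamma_n$ the effective learning rate, and we define the reparameterized time $\tau_n=1+\sum_{j<n}\gamma_j$.

The following heuristic explains the result and is not used in the proofs. Write $w=m+z$ for signal plus noise. Proposition B.2 gives
$$
\sigma_n^2\approx1+\|m_n\|^2-2\sum_{j<n}\gamma_j\|z_j\|_\Sigma^2 .
$$
If $b$ varies slowly, then $\|m\|^2$ has order $S/b^2$, and the sum has order $\eta V/B$. Hence $S/b^2\approx\sigma^2+\eta V/B$. Solving for $\gamma=\eta b^2$ suggests the rate
$$
\Gamma(\tau)=\min\Big\{\eta\,S(\tau)^{1-1/L},\ \frac{B\,S(\tau)}{V(\tau)}\Big\}. \tag{1}
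$$
The second term contains neither $\eta$ nor $L$.

### 4.2 A law for the effective learning rate

Call $\tau_+\in[1,\eta^{-A}]$ *admissible* if, for all $1\le\tau\le\tau_+$,
$$
\eta\le\Lambda^{-C_0}\frac{B\,S(\tau)}{V(\tau)},\qquad
\Gamma(\tau)\Big(1+\frac{V(\tau)}{B\tau}\Big)\le\Lambda^{-C_0}. \tag{2}
$$
Both conditions are deterministic. The first says that the nominal rate is below the statistical one. The second keeps the predicted rate below the stability threshold of SGD.

**Theorem 4.2 (Effective learning rate and loss).** *There are constants $C_0,c,\eta_0>0$ with the following property. Let $\eta\le\eta_0$ and let $\tau_+$ be admissible. With probability at least $1-e^{-c\Lambda^2}$, simultaneously for all $n$ with $\tau_n\le\tau_+$,*
$$
\gamma_n=\widetilde\Theta\big(\Gamma(\tau_n)\big),\qquad
n=\widetilde\Theta\Big(\int_1^{\tau_n}\frac{ds}{\Gamma(s)}\Big),\qquad
\big\|\theta_n-\beta^{(\tau_n)}\big\|_\Sigma^2=\widetilde O\Big(\frac{S(\tau_n)}{\tau_n}\Big). \tag{3}
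$$
*Here $\beta^{(\tau)}$ keeps the coordinates of $\beta$ with $\lambda_i\ge1/\tau$. In particular, $\mathcal L(\theta_n)=\widetilde O(F(\tau_n))$. The range includes every $n\le\Lambda^{-C}\int_1^{\tau_+}ds/\Gamma(s)$.*

### 4.3 An oracle inequality

Let $t_{\rm flow}(T)=\int_1^TS(s)^{1/L-1}\,ds$. This is the flow time needed to reach $T$ under the first term of (1).

**Theorem 4.3 (Oracle inequality).** *On the event of Theorem 4.2, for all $n\ge1$ with $\tau_n\le\tau_+$,*
$$
\mathcal L(\theta_n)=\widetilde O\Big(\min\Big\{F(T)+\frac{V(T)}{Bn}\ :\ T\ge1,\ t_{\rm flow}(T)\le\Lambda^{-C}\eta n\Big\}\Big).
$$

A single layer has no such choice, because it is forced to take $T=\eta n$. Depth turns this equality into a constraint, and the network finds the best $T$ subject to it.

## 5 Sample-Size Scaling for Difficult Tasks

Let $\lambda_i=i^{-a}$ and $\lambda_i\beta_i^2=c_\beta i^{-1-ap}$, with $a>1/2$, $0<p<1$, and arbitrary signs of $\beta_i$. Set $\alpha=\max\{1,1/a\}$, and let $N=Bn$ be the number of samples.

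**Corollary 5.1 (Loss scaling under SGD).** *Suppose that $\eta$ is sufficiently small, $B\le\eta^{-p}$, and $d^a\ge(B/\eta)^{1/(p+\alpha-1)}$. With probability at least $1-e^{-c\Lambda^2}$, uniformly for $B/\eta\le N\le\Lambda^{-C}(B/\eta)^{(p+\alpha)/(p+\alpha-1)}$,*
$$
\mathcal L(\theta_n)=\widetilde\Theta\Big((\eta n)^{-pL/[1+p(L-1)]}+N^{-p/(p+\alpha)}\Big). \tag{4}
$$

The first term is the gradient-flow law of Watanabe et al. (2026). Up to logarithms, the second term dominates in the window
$$
(B/\eta)^{\frac{p+\alpha}{\alpha-(1-p)/L}}\ \le\ N\ \le\ (B/\eta)^{\frac{p+\alpha}{\alpha-(1-p)}}. \tag{5}
$$
The effective rate rises before this window and decays like $BN^{-1+1/(p+\alpha)}$ inside it. The endpoints of (5) coincide at $L=1$ and separate as $L$ grows.

**Proposition 5.2 (Optimality).** *In the setting of Corollary 5.1:*

*(a) A single layer trained from zero with constant rate $\gamma\le1/2$ satisfies $\mathbb E\mathcal L\ge c(T^{-p}+T^\alpha/N)\ge cN^{-p/(p+\alpha)}$ whenever $T=\gamma n\in[1,(d/2)^a]$.*

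*(b) If $a\le1$, every estimator based on $N$ samples satisfies $\mathbb E\mathcal L\ge cN^{-ap/(ap+1)}=cN^{-p/(p+\alpha)}$ for some choice of the signs of $\beta$.*

Thus a single layer with a fixed rate is optimally tuned near only one sample size, whereas the deep network attains the tuned rate throughout (5). Tuning to the task also becomes unnecessary. With $B=1$ and $\eta=N^{-1/2}$, formula (4) gives $\widetilde\Theta(N^{-p/(p+\alpha)})$ for every $L\ge2$ and every task with $p+\alpha<2$. A single layer with the same rate has expected loss at least $cN^{-p/2}$.

## 6 Conclusion

Under noisy SGD, the depth-dependent exponent describes how fast a linear network reaches the optimally tuned learning curve. The network then follows that curve without knowing the spectrum, the target or the horizon.

Our bounds lose logarithmic factors, and they say nothing once (2) fails. For $a>1$, the rate in (5) is the best one for a constant step size, but it is not minimax. We assume Gaussian inputs, and our initialization keeps the trained directions of the layers aligned. Gaussian initialization, under which these directions can rotate, and nonlinear networks remain open.

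---

**Conventions for the appendices.** Set $K_1=\Lambda^{C_1}$ and $K_j=K_{j-1}^{C_j}$ for $j=2,3,4$, where the $C_j$ are sufficiently large. The constant $C_0$ in (2) is defined by $K_4=\Lambda^{C_0}$. We write
$$f\lesssim g\ \text{ if } f\le\Lambda^Cg,\qquad f\preceq g\ \text{ if } f\le K_2^Cg,$$
with $C$ independent of $C_1,\dots,C_4$. Thus a fixed positive power of $K_1$ dominates every factor hidden in $\lesssim$. A fixed positive power of $K_3$ dominates every factor hidden in $\preceq$.

A quantity is *negligible* if it is $O(e^{-c\Lambda^2})$. It remains negligible after multiplication by $\eta^{-C}$, and we omit negligible additive terms. Throughout, $\eta$ is small and $\Delta$ denotes the forward difference. The length of a window of steps is measured in $\tau$.

## A Exact Dynamics and Noise Estimates

### A.1 Exact dynamics

**Proof of Lemma 4.1.** Let $e_L=1$ and $e_{k-1}=W_k(0)^\top e_k$ for $k\ge2$. These are unit vectors, and $W_k(0)e_{k-1}=e_k$. Suppose that $W_1=e_1w^\top$ and that $W_k=W_k(0)+(\sigma-1)e_ke_{k-1}^\top$ for $k\ge2$. Then
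$$W_L\cdots W_{k+1}=\sigma^{L-k}e_k^\top,\qquad W_{k-1}\cdots W_1=\sigma^{k-2}e_{k-1}w^\top .$$
The SGD update is therefore $\eta\sigma^{L-1}e_1g^\top$ for $k=1$, and $\eta\sigma^{L-2}(w^\top g)e_ke_{k-1}^\top$ for $k\ge2$. The claim follows by induction. ∎

Define
$$
\vartheta=\frac\eta B,\quad u=\frac1b,\quad \bar g=\Sigma(\beta-\theta),\quad q=\theta^\top g,\quad \bar q=\theta^\top\bar g,\quad \Delta M=\eta b(g-\bar g).
$$
Then $\Delta w=\gamma\Sigma(u\beta-w)+\Delta M$ and $\sigma\Delta\sigma=\eta q=w^\top\Delta w$. We split $w_n=m_n+z_n$, where $m_n=v_n(\Sigma)\beta$, $v_0=0$, $z_0=0$, and
$$
v_{n+1}(\lambda)=v_n(\lambda)+\gamma_n\lambda\,(u_n-v_n(\lambda)),\qquad z_{n+1}=(I-\gamma_n\Sigma)z_n+\Delta M_n. \tag{A.1}
$$
With $\rho=\|z\|_\Sigma^2$, this gives
$$
\eta q=\gamma\big[m^\top\Sigma(u\beta-m)+z^\top\Sigma(u\beta-2m)-\rho\big]+w^\top\Delta M. \tag{A.2}
$$
Let $\Pi_{k,n}(\lambda)=\prod_{k\le j<n}(1-\gamma_j\lambda)$. Then $v_n(\lambda)=\sum_{j<n}\pi_ju_j$ is a moving average of $u$, with weights $\pi_j=\gamma_j\lambda\Pi_{j+1,n}(\lambda)$.

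Next define
$$R^2=S^{1/L}+\vartheta V,\qquad U=R/\sqrt S,$$
so that $\Gamma/2\le\eta/U^2\le\Gamma$. We have $S\le2\tau$, $V\ge\tau$, $R\ge1$ and $\sqrt S\le R^L$. By (2), we also have $\vartheta V\le S/K_4$ and $U\le2$ on $[1,\tau_+]$. The functions $S$, $\tau^2/S$, $V/\tau$ and $\tau^2/V$ are nondecreasing. Hence, for $\tau'\le\tau$,
$$
(\tau'/\tau)\,U(\tau)\le U(\tau')\le(\tau/\tau')^{1-1/L}\,U(\tau). \tag{A.3}
$$

Let $\zeta$ be the first step at which $\tau_n>\tau_+$ or one of the following conditions fails:
$$
\text{(H1)}\quad \sigma_n>0\ \text{ and }\ U(\tau_n)/K_1\le u_n\le K_2U(\tau_n),\qquad\qquad \text{(H2)}\quad\|\theta_n\|_\Sigma\le20 .
$$
Both hold at $n=0$. Before $\zeta$ we have $\eta^2\le\gamma_n\preceq1/K_4$ and $1/\sigma_n\preceq1$, so $\zeta\le\eta^{-A-2}$. *From now on, all steps satisfy $n\le\zeta$ and $\tau_n\le\tau_+$.* We will show that neither condition fails at such a step.

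### A.2 Concentration

**Lemma A.1.** *Let $X_j$ be martingale differences with $\mathbb E[e^{|X_j|/s_j}\mid\mathcal F_j]\le2$, where $s_j$ is $\mathcal F_j$-measurable. Outside an event of negligible probability,*
$$\Big|\sum_{k\le j<n}X_j\Big|\le\Lambda^2\Big(\sum_{k\le j<n}s_j^2\Big)^{1/2}+e^{-\Lambda^2}$$
*for all $k\le n\le\eta^{-A-2}$ such that $\sum_{k\le j<n} s_j^2\le e^{\Lambda^2}$.*

**Proof.** Fix $k$, $n$ and a dyadic $D\in[e^{-2\Lambda^2},e^{\Lambda^2}]$. Discard the terms from the first one at which the running sum of $s_j^2$ exceeds $D^2$, and call the remaining sum $X$. For $|t|\le c/s_j$ we have $\mathbb E[e^{tX_j}\mid\mathcal F_j]\le e^{Ct^2s_j^2}$. Hence $\mathbb Ee^{c|X|/D}\le C$, and $\mathbb P(|X|>\Lambda^2D/2)$ is negligible. A union bound over $k,n,D$ finishes the proof. ∎

Let $j<\zeta$ and let $h$ be $\mathcal F_j$-measurable. Then $h^\top(g_j-\bar g_j)$ is a centered average of $B$ products of two Gaussians, whose variances are $\|h\|_\Sigma^2$ and $1+2\mathcal L\le C$. Its sub-exponential norm is at most $C\|h\|_\Sigma/\sqrt B$, and its variance is at least $\|h\|_\Sigma^2/B$. Lemma A.1 gives
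$$
\Big|\sum_{k\le j<n}h_j^\top\Delta M_j\Big|\lesssim\Big(\vartheta\sum_{k\le j<n}\gamma_j\|h_j\|_\Sigma^2\Big)^{1/2}. \tag{A.4}
$$
By the Paley–Zygmund inequality, $(\Delta M_{j,i})^2\ge c\vartheta\gamma_j\lambda_i$ with conditional probability at least $c$. Apply Lemma A.1 to the centered indicators of these events, weighted by $\gamma_j\preceq1/K_4$. This gives
$$
\sum_{k\le j<n}(\Delta M_{j,i})^2\ge c\vartheta\lambda_i(\tau_n-\tau_k)\qquad\text{if }\tau_n-\tau_k\ge\tfrac12. \tag{A.5}
$$

We apply Lemma A.1 to at most $\eta^{-C}$ sequences in total. *We work on the event that all of these bounds hold, and the rest of the argument is pathwise.* In particular $|q_n|\lesssim1$, so $|\Delta\sigma_n|\le\sqrt\eta\,\sigma_n$. Hence (H1) holds up to a factor 2 at $n=\zeta$ as well.

Splitting the moving average at half of the elapsed time, and using (H1) and (A.3), we get
$$
\frac c{K_1}\,U(\tau_n)\min\{1,\lambda(\tau_n-1)\}\le v_n(\lambda)\le CK_2\,U(\tau_n)\min\{1,\lambda\tau_n\}. \tag{A.6}
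$$
In the upper bound, the earlier half contributes at most $CK_2U(\tau_n)\lambda\tau_ne^{-\lambda\tau_n/2}$, because the exponent $1-1/L$ in (A.3) is below 1.

Let $\Omega\subset\mathbb C$ be the union of the discs $|s-\mu|\le\mu/2$ over $0<\mu\le1$. Call an entire function *tame* if it is real on $\mathbb R$ and bounded by $\exp(K_2^2)$ on $\Omega$. On the disc around $\mu$ we have $|1-\gamma_js|\le1-\gamma_j\mu/2$. Therefore
$$
|v_n(s)|\le3v_n(\mu/2)\le CK_2U(\tau_n). \tag{A.7}
$$

**Lemma A.2 (Noise).**

*(i) We have $z_{n,i}^2\lesssim\vartheta\min\{1,\lambda_i\tau_n\}$. Hence $\rho_n\lesssim\vartheta V(\tau_n)/\tau_n$ and $\sum_{j<n}\gamma_j\rho_j\lesssim\vartheta V(\tau_n)$.*

*(ii) For all tame $\phi$ and all intervals $I$, the vector $h=(1_I\phi)(\Sigma)\beta$ satisfies $|h^\top z_n|\preceq\sqrt\vartheta\,\|h\|$.*

*(iii) If $\tau_n-\tau_k\ge K_1$ and $\tau_k\ge\tau_n/2$, then $\sum_{k\le j<n}\gamma_j\rho_j\gtrsim(\tau_n-\tau_k)\,\vartheta V(\tau_n)/\tau_n$.*

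Part (ii) is uniform in $\phi$, so it applies to functions that depend on the noise.

**Proof.**

**Step 1: Upper bound.** Summation by parts in (A.1) gives
$$
z_n=\Pi_{0,n}(\Sigma)(M_n-M_0)+\sum_{k<n}\gamma_k\Sigma\,\Pi_{k+1,n}(\Sigma)(M_n-M_k). \tag{A.8}
$$
By (A.4), $|(M_n-M_k)_i|\lesssim\sqrt{\vartheta\lambda_i(\tau_n-\tau_k)}$. Inserting this bound and $\Pi_{k,n}(\lambda)\le e^{-\lambda(\tau_n-\tau_k)}$ proves (i).

**Step 2: Tame directions.** Cover $[\lambda_d,1]$ by $O(\Lambda)$ disjoint intervals $(3\mu/4,\mu]$. Let $\mathcal H_I$ be the space of vectors $(1_I\psi)(\Sigma)\beta$, where $\psi$ is a polynomial of degree at most $K_2^3$ on each of these intervals. There are $O(d^2)$ such spaces. They are deterministic and have dimension $\preceq1$. Applying (A.4) to a $\Sigma$-orthonormal basis gives
$$|h^\top(M_n-M_k)|\preceq\|h\|_\Sigma\sqrt{\vartheta(\tau_n-\tau_k)}\qquad\text{for all }h\in\mathcal H_I .$$
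The functions $\Pi_{0,n}\phi$ and $\lambda\Pi_{k+1,n}\phi$ are bounded by $2\exp(K_2^2)$ on $\Omega$. By Cauchy's estimate, they differ negligibly from such piecewise polynomials. For $0<\lambda\le1$ we have $\sqrt{\lambda t}\,e^{-\lambda t}\le1$ and $\lambda^{3/2}\sqrt t\,e^{-\lambda t}\le C/(1+t)$. So (A.8) yields
$$|h^\top z_n|\preceq\sqrt\vartheta\,\|h\|\Big(1+\sum_{k<n}\frac{\gamma_k}{1+\tau_n-\tau_k}\Big)\preceq\sqrt\vartheta\,\|h\|.$$

**Step 3: Lower bound.** Consider a dyadic block of $r$ eigenvalues in $(\mu/2,\mu]$, with projector $P$, and let $Z=\|Pz\|^2$. Then
$$
Z_{j+1}\ge e^{-3\mu\gamma_j}Z_j+2\big((I-\gamma_j\Sigma)Pz_j\big)^\top\Delta M_j+\|P\Delta M_j\|^2 .
$$
Fix a step with $\tau_n\ge2$. Sum this inequality, with its integrating factor, over a window of length $t\asymp\min\{1/\mu,\tau_n\}$ ending at $n$. By (A.4), (A.5) and (i),
$$CZ_n\ge\vartheta\mu t\,(cr-\Lambda^C\sqrt r).$$
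So each block with $r\ge\Lambda^{C'}$ contributes to $\rho_n$ at least $c\vartheta$ times its contribution to $V(\tau_n)/\tau_n$.

The other blocks contribute at most $2\Lambda^{C'}$ to $V/\tau$ in total. To cover them, sum the same inequality for the first coordinate alone over the window in (iii), whose length is $t\ge K_1$. This gives
$$3\sum_j\gamma_jz_{j,1}^2\ge c\vartheta t-\Lambda^C\vartheta(1+\sqrt t)\ge c\vartheta t/2 .$$
The two bounds together prove (iii). ∎

## B The Balance Law under SGD

**Lemma B.1.** *Condition (H2) does not fail.*

**Proof.** By Lemma A.2(i) and (2), $\|bz\|_\Sigma^2\lesssim\gamma V/(B\tau)\preceq1/K_4$. So $\|bz\|_\Sigma\le1$.

Suppose that $\|\theta_n\|_\Sigma>20$, and let $k<n$ be the last step with $\|\theta_k\|_\Sigma\le2$. For $k<j<n$ we have $\bar q_j\le-2$. Also $\Delta\sigma^2\le2\eta q+\eta$. By Lemma A.1, for $k\le j<n$,
$$\sigma_n^2-\sigma_j^2\le\eta\big(C-3(n-j)+C\Lambda^2\sqrt{n-j}\big)\lesssim\eta .$$
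Thus $b_n\le2b_j$. Now (A.1) gives $\|b_nm_n\|_\Sigma\le2\|b_km_k\|_\Sigma+2\|\beta\|_\Sigma\le8$. Hence $\|\theta_n\|_\Sigma\le9$, a contradiction. ∎

**Proposition B.2 (Balance law).** *With $R=R(\tau_n)$,*
$$\Big|\sigma_n^2-1-\|m_n\|^2+2\sum_{j<n}\gamma_j\rho_j\Big|\le R^2/K_3 .$$

**Proof.**

**Step 1: Total dissipation.** Let $\mathcal Q=\sum_{j<n}(\gamma_j\|\bar g_j\|^2+\eta\bar q_j^2/\sigma_j^2)$ and $\kappa=\eta q/\sigma^2$. Since $\theta_{j+1}=(1+\kappa_j)^{L-1}(\theta_j+\gamma_jg_j)$,
$$\Delta\mathcal L\le-\gamma\bar g^\top g-(L-1)\kappa\bar q+C(\kappa^2+\gamma^2\|g\|_\Sigma^2).$$
By Lemma A.1, $\|g-\bar g\|_\Sigma^2\lesssim\operatorname{tr}\Sigma^2/B$ and $(q-\bar q)^2\lesssim1/B$. The same lemma bounds the sum of the martingale parts of the first two terms by $\sqrt{\mathcal Q}$. We now sum over $j$ and use $\eta/\sigma^2\preceq\gamma\preceq1/K_4$ and $\tau\operatorname{tr}\Sigma^2\le V(\tau)$. The result is $\mathcal Q\preceq1+V/(BK_4)$. Therefore $\eta\mathcal Q\preceq R^2/K_4$.

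**Step 2: The identity.** We have $\Delta\sigma^2=\Delta\|w\|^2-\|\Delta w\|^2+(\Delta\sigma)^2$. The term $\|\Delta M\|^2$, which carries $\operatorname{tr}\Sigma$, cancels between $\Delta\|z\|^2$ and $\|\Delta w\|^2$. What remains is
$$
\Delta\big(\sigma^2-\|m\|^2-2m^\top z\big)=-2\gamma\rho+\gamma^2\|\Sigma z\|^2-\eta\gamma\|\bar g\|^2+2(z-\gamma\Sigma z-\eta b\bar g)^\top\Delta M+(\Delta\sigma)^2 .
$$
The second and third terms on the right sum to $\preceq R^2/K_4$ in absolute value. By (A.4), the fourth sums to $\preceq\sqrt\eta\,R$. For the fifth, we use $\vartheta U^2=\vartheta R^2/S\le R^2/(K_4\tau)$:
$$\sum_j(\Delta\sigma_j)^2\preceq\eta\mathcal Q+\sum_j\gamma_j\vartheta\,U(\tau_j)^2\preceq R^2/K_4 .$$
Finally, (A.6), (A.7) and Lemma A.2(ii) give $|m_n^\top z_n|\preceq\sqrt\eta\,R$. Since $R\ge1$, the claim follows. ∎

**Corollary B.3.** *Let $\hat\sigma=\max_{j\le n}\sigma_j$, and evaluate $R$ and $S$ at $\tau_n$. Then*
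$$\hat\sigma+\|m_n\|\lesssim R,\qquad\hat\sigma^2\lesssim(R\sqrt S)^{2/(L+1)}+R^2/K_3 .$$

**Proof.** Proposition B.2 gives $\|m_j\|\lesssim\hat\sigma+R$ for $j\le n$, so we may assume $\hat\sigma\ge2$. Let $\sigma_j=\hat\sigma$, and let $k<j$ be the last step with $\sigma_k\le\hat\sigma/2$. On $[k,j]$ we have $u\le C\hat\sigma^{1-L}$. Hence $\|m_j\|\le\|m_k\|+C\hat\sigma^{1-L}\sqrt S$. Subtracting the balance laws at $j$ and $k$ gives
$$\hat\sigma^2\lesssim(\hat\sigma+R)\hat\sigma^{1-L}\sqrt S+R^2/K_3 .$$
Since $\sqrt S\le R^L$, this implies first $\hat\sigma\lesssim R$ and then the remaining claims. ∎

We next localize to one time scale. Fix $T\ge1$, and let $S,V,R,U$ denote their values at $T$. Put
$$\epsilon=R^2/T,\qquad\mu=\Lambda^4/T,\qquad D_n=\|P(u_n\beta-m_n)\|_\Sigma^2,$$
where $P$ projects onto the modes with $\lambda_i\ge\mu$. Let $Q=I-P$, and note that $\vartheta\le\epsilon\le2U^2$. For steps with $T/4\le\tau_n\le T$, we have $U\preceq u_n\preceq U$ and $D_n\preceq U^2\le C$.

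**Lemma B.4 (Local estimates).** *For steps $k\le n$ in this range:*

*(i) $\rho_n+\|Qm_n\|_\Sigma^2\lesssim\epsilon$, $\quad0\le u_nm_n^\top\Sigma Q\beta\lesssim(u_n/U)\epsilon$, and $\ |z_n^\top\Sigma Q(u_n\beta-2m_n)|\preceq\sqrt\eta\,\epsilon$.*

*(ii) If $n<\zeta$, then $(\Delta\sigma_n)^2\preceq\gamma_nU^2(\gamma_nD_n+\epsilon)$.*

*(iii) $|u_n-u_k|\preceq U^2\big(\sqrt\epsilon+\sum_{k\le j<n}\gamma_j(\sqrt{D_j}+\sqrt\epsilon)\big)$.*

**Proof.** Part (i) follows from Lemma A.2, $\|m_n\|\lesssim R$ and $\|\Sigma Q\beta\|\le\mu\sqrt S$.

Split $\eta\bar q=\gamma w^\top\Sigma(u\beta-w)$ using $P$ and $Q$. Since $\|w\|_\Sigma\le20u$, part (i) gives $|\eta\bar q|\preceq\gamma U(\sqrt D+\sqrt\epsilon)$. Also $|w^\top\Delta M|\preceq U\sqrt{\vartheta\gamma}$. This proves (ii).

For (iii), sum $\Delta u=-(L-1)u\,\eta q/\sigma^2+O(u(\Delta\sigma)^2/\sigma^2)$. The drift and the remainder are covered by the bounds just proved. By (A.4), the martingale part is $\preceq U^2\sqrt{\vartheta(\tau_n-\tau_k)}$. ∎

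## C A Maximum Principle for the Effective Learning Rate

Suppose that $u$ reaches a new extreme value. Then its moving averages all lie on one side of it, and (A.2) pushes it back. The difficulty is that the term of (A.2) that is linear in $z$ can be much larger than this restoring force. We use an energy argument with a steep weight, in the spirit of Moser's method, and add a correction that cancels the linear term.

**Proposition C.1.** *Condition (H1) does not fail.*

**Proof.** Suppose that it fails at $\zeta$, with $\tau_\zeta\le\tau_+$. In *case $+$* we have $u_\zeta>K_2U(\tau_\zeta)$. In *case $-$* we have $u_\zeta<U(\tau_\zeta)/K_1$. Let $\hat\sigma=\max_{j\le\zeta}\sigma_j$.

**Step 1: The noise term in $R$ is significant.** In this step, all functions are evaluated at $\tau_\zeta$.

In case $-$, Corollary B.3 gives $K_1\sqrt S/R<\sigma_\zeta^{L-1}\lesssim R^{L-1}$. Hence $\sqrt S\lesssim R^L/K_1$, and so
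$$
R^2\le2\vartheta V,\qquad\hat\sigma^2\lesssim K_1^{-2/(L+1)}R^2. \tag{C.1}
$$

In case $+$, (A.6) gives $1+\|m_\zeta\|^2\ge cR^2/K_1^2$; this is trivial when $\tau_\zeta\le2$. Suppose that $\vartheta V\le R^2/K_1^3$. Then Proposition B.2 gives $\sigma_\zeta\ge cR/K_1$, so $u_\zeta\le CK_1^{L-1}U<K_2U$. This is false, and therefore $\vartheta V>R^2/K_1^3$.

In both cases, $\vartheta V\le S/K_4$ now yields
$$
U^2\le K_1^3/K_4,\qquad2\tau_\zeta\ge S\ge U^{-2}. \tag{C.2}
$$

**Step 2: The weight.** Let $T$ and $Y$ be the smallest integer powers of $1+\Lambda^{-2}$ that exceed $\tau_\zeta$ and $u_\zeta$, respectively. They take at most $\eta^{-C}$ values, so we may treat them as deterministic in (A.4). We use the notation of Lemma B.4. Thus $Y\asymp K_2U$ in case $+$, and $Y\asymp U/K_1$ in case $-$.

Let $n_0$ be the first step with $\tau_n\ge T/2$. Sums over $n$ run over $n_0\le n<\zeta$. With the sign of the case, define
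$$
H_n(s)=\pm\exp\Big(\Lambda^2\Big[\pm\Big(\frac sY-1\Big)-8\Big(1-\frac{\tau_n}T\Big)\Big]\Big),\qquad h_n=|H_n(u_n)| .
$$
The function $H_n$ is increasing in both cases. We need three properties.

(a) *We have $h_\zeta\ge c$, and $h_n\le Ce^{-4\Lambda^2(1-\tau_n/T)}$ when $\tau_n\ge T/4$.* Indeed, (H1) and (A.3) give $u_n\le u_\zeta\tau_\zeta/\tau_n$ in case $+$, and $u_n\ge u_\zeta\tau_n/\tau_\zeta$ in case $-$. In particular, $h_n$ is negligible for such steps up to $n_0$.

(b) *On a window of length at most $K_3^2$, $u$ varies by at most $Y/\Lambda^2$, and $h$ varies by a bounded factor.* This follows from Lemma B.4(iii) and (C.2).

(c) *For $n\ge n_0$, let $\bar h_n=\max\{h_n,\sup_{\mu\le\lambda\le1}|H_n(v_n(\lambda))|\}$. Then $\bar h_n\le C$, $\bar h_{n_0}$ is negligible, and $\sum_n\gamma_n\bar h_n\lesssim\sum_n\gamma_nh_n$.*

To prove (c), let $\lambda\ge\mu$. The weights $\pi_j$ with $\tau_j\ge T/4$ sum to 1 up to a negligible error. Their mean lag $\sum_j\pi_j(\tau_n-\tau_j)$ is at most $CT/\Lambda^4$. Since $|H|$ is the exponential of an affine function of $(s,\tau)$, Jensen's inequality gives
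$$|H_n(v_n(\lambda))|\le C\sum_j\pi_jh_j\le C\sum_j\frac{\gamma_jh_j}{1+\tau_n-\tau_j},$$
where $j<n$ and $\tau_j\ge T/4$. Together with (a), this proves (c).

**Step 3: The potential.** We suppress the index $n$. In case $+$, let $\bar\sigma^{L-1}=2/Y$ and set
$$f(s)=\int_0^srH(r)\,dr,\qquad G(\sigma)=\int_\sigma^{\bar\sigma}rH(r^{1-L})\,dr.$$
In case $-$, set
$$f(s)=\int_s^\infty r|H(r)|\,dr,\qquad G(\sigma)=\int_0^\sigma r|H(r^{1-L})|\,dr .$$
In both cases, $f'(s)=sH(s)$ and $G'(\sigma)=-\sigma H(u)$. With $v_i=v(\lambda_i)$, define
$$
\Phi=\sum_{\lambda_i\ge\mu}\beta_i^2f(v_i),\qquad\Psi=\Phi+z^\top Pf'(v(\Sigma))\beta+G(\sigma),
$$
$$
\mathcal D=\sum_{\lambda_i\ge\mu}\lambda_i\beta_i^2\,v_i(u-v_i)\big(H(u)-H(v_i)\big)\ \ge0 .
$$

For these modes, $u$, $v_i$ and $Y$ agree up to a factor $K_2^C$. In case $-$, the bound on $u$ in (a) also gives $v_i\ge Y/8$. Write $H_i^*=\max\{h,|H(v_i)|\}$. Direct computation shows that $|f''|\preceq H_i^*$ between $u$ and $v_i$, and that
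$$
f(v_i)\asymp v_i\min\{v_i,Y/\Lambda^2\}\,|H(v_i)|,\qquad hD\le\sum_{\lambda_i\ge\mu}\lambda_i\beta_i^2H_i^*(u-v_i)^2\preceq\mathcal D. \tag{C.3}
$$

By (A.7), the function $f'(v(\cdot))$ is tame. Lemma A.2(ii), (c) and (C.3) show that the middle term of $\Psi$ is $\preceq\sqrt{\vartheta\Phi}$ in absolute value. Hence
$$G-\sqrt\eta\le\Psi\le2\Phi+G+\sqrt\eta .$$
It follows that $\Psi_{n_0}\le2\sqrt\eta$. By (a) and (C.2), $\Psi_\zeta\ge c\sigma_\zeta^2/\Lambda^2-\sqrt\eta\ge2$.

We also need an upper bound on $\Psi$ at intermediate steps. If $|H(v_i)|\ge eh$, then $|u-v_i|\ge Y/\Lambda^2$. By (C.3), such modes contribute at most $C\mathcal D/\mu$ to $\Phi$. The other modes contribute at most $Ch\min\{\|m\|^2,\|m\|Y\sqrt S\}$. Moreover, $G\le C\hat\sigma^2h$. With
$$\omega=\min\{1,Y/U\}+\hat\sigma^2/R^2,$$
we obtain
$$
\frac{\Lambda^2}T\Psi\le\frac C{\Lambda^2}\mathcal D+\Lambda^C\omega h\epsilon+\frac{\Lambda^2\sqrt\eta}T. \tag{C.4}
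$$

**Step 4: One step of the dynamics.** Let $I_n$ be the increment of $\Psi$ from $n$ to $n+1$ with $H$ frozen at $H_n$. Write $v^+=v_{n+1}$; this function is $\mathcal F_n$-measurable and lies between $v$ and $u$. Taylor's formula, (A.1) and (A.2) give
$$
I_n=-\gamma\mathcal D+\gamma H(u)\big(\rho+\|Qm\|_\Sigma^2-u\,m^\top\Sigma Q\beta\big)+\gamma\,z^\top\Sigma P\phi(\Sigma)\beta+r^\top\Delta M+\mathrm{Err}, \tag{C.5}
$$
where
$$
\phi=\frac{f'(v^+)-f'(v)}{\gamma\lambda}-\big(f'(v^+)-f'(u)\big)-2H(u)(u-v),
$$
$$
r=P\big(f'(v^+)-vH(u)\big)(\Sigma)\,\beta-H(u)(Qm+z).
$$

The term $\mathrm{Err}$ has three parts:

- the second-order remainder of $\Phi$, which is $\preceq\gamma^2\mathcal D$;
- the second-order remainder of $G$, which is $\preceq h(\Delta\sigma)^2$;
- the term $-\gamma H(u)\,z^\top\Sigma Q(u\beta-2m)$.

By Lemma B.4, (C.2) and (C.3), $|\mathrm{Err}|\le\gamma(\mathcal D+h\epsilon)/K_3$. The middle term of $\Psi$ was chosen so that $\phi$ vanishes when $v=u$. Precisely,
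$$
|\phi(\lambda_i)|\preceq H_i^*|u-v_i|,\qquad\|r\|_\Sigma^2\preceq\mathcal D+h\epsilon. \tag{C.6}
$$

**Step 5: The terms linear in the noise.** Let $\mathcal E=\sum_n\gamma_n(\mathcal D_n+h_n\epsilon)$. By (A.4) and (C.6),
$$\Big|\sum_nr_n^\top\Delta M_n\Big|\preceq\sqrt\eta\,(1+\mathcal E).$$
We split the term $z^\top\Sigma P\phi(\Sigma)\beta$ at $\lambda=1/K_3$.

*Modes with $\mu\le\lambda_i<1/K_3$.* The function $\lambda\phi(\lambda)$ is tame. By Lemma A.2(ii), (C.3) and (C.6), these modes contribute $\preceq(\epsilon\bar h_n\mathcal D_n/K_3)^{1/2}$. By (c), the sum of their contributions with weights $\gamma_n$ is $\preceq K_3^{-1/2}\mathcal E$.

*Modes with $\lambda_i\ge1/K_3$.* Let $J_n$ be the window of length $K_3^2$ ending at $n$. For these modes, $|u_n-v_i|$ is at most the oscillation of $u$ on $J_n$. So $H_i^*\le Ch_n$ by (b). By Cauchy–Schwarz, Lemma B.4 and (b), their contribution is
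$$\preceq\sqrt\epsilon\,h_n\max_i|u_n-v_i|\preceq U^2\sum_{j\in J_n}\gamma_jh_j(D_j+\epsilon).$$
The sum with weights $\gamma_n$ is $\preceq U^2K_3^2\mathcal E\le\mathcal E/K_3$.

We now sum over $n$. The dependence of $H_n$ on $n$ gives $\Psi_{n+1}=e^{8\Lambda^2\gamma_n/T}(\Psi_n+I_n)$. Unfreezing $H$ therefore adds at most $C\gamma_n$ times the right side of (C.4) at each step. Since $\omega\ge c/K_1$, all the errors above can be absorbed, and we obtain
$$
1\le\sum_n\gamma_n\Big\{-\tfrac12\mathcal D_n\pm h_n\big(\rho_n+\|Qm_n\|_\Sigma^2-u_nm_n^\top\Sigma Q\beta\big)+\Lambda^C\omega h_n\epsilon\Big\}. \tag{C.7}
$$

**Step 6: Case $+$.** The weight $h_n$ is negligible unless $u_n\ge Y/2$, so consider such a step. The modes with $\lambda_i\ge\mu$ and $v_i>Y/4$ satisfy
$$\sum\beta_i^2\le16\|m\|^2/Y^2\lesssim S/K_2^2 .$$
Every other mode contributes at least $chY\lambda_i\beta_i^2v_i$ to $\frac12\mathcal D+hu\,m^\top\Sigma Q\beta$. By (A.6), $\lambda_iv_i\ge cU\min\{1,\lambda_iT\}^2/(K_1T)$. Since $S$ is large by (C.2),
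$$\tfrac12\mathcal D+hu\,m^\top\Sigma Q\beta\ge c\,h\,\frac{YUS}{K_1T}\ge c\,\frac{K_2}{K_1}\,h\epsilon .$$
The positive terms in (C.7) are $\lesssim h\epsilon$. So every summand is negative or negligible, which contradicts (C.7).

**Step 7: Case $-$.** The weight $h_n$ is negligible unless $u_n\le2Y$. By Lemma B.4(i) and (C.1), the positive terms in (C.7) are $\lesssim K_1^{-2/(L+1)}h_n\epsilon$.

Divide the steps into windows of length between $K_1$ and $3K_1$. By (b), Lemma A.2(iii) and (C.1),
$$\sum_n\gamma_nh_n\rho_n\gtrsim\frac{\vartheta V}T\sum_n\gamma_nh_n\gtrsim\epsilon\sum_n\gamma_nh_n .$$
This sum enters (C.7) with a minus sign and dominates the positive terms. We again have a contradiction. ∎

By Lemma B.1 and Proposition C.1, conditions (H1) and (H2) hold whenever $\tau_n\le\tau_+$.

## D The Loss of the Current Iterate

We compare the iterate with earlier iterates, following the idea of Shamir and Zhang (2013). The distance used in the comparison is adapted to the factorization.

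**Proposition D.1.** *We have $\|\theta_n-\beta^{(\tau_n)}\|_\Sigma^2\preceq K_3^2\,S(\tau_n)/\tau_n$.*

**Proof.** By (H2), we may assume that $\tau_n\ge K_1$. Let $T\in[\tau_n,2\tau_n)$ be a power of two, and use the notation of Lemma B.4. Put
$$E_j=\|P(\beta-\theta_j)\|_\Sigma^2,\qquad\delta=S/T=\epsilon/U^2 .$$
For steps with $\tau_j\ge\tau_n/2$, we have $U^2E_j\preceq D_j+\epsilon$ and $D_j\preceq U^2E_j+\epsilon$. We also have $\|Q\theta_n\|_\Sigma^2\preceq\delta$ and $\|Q\beta^{(\tau_n)}\|_\Sigma^2\le\mu S\lesssim\delta$. It is therefore enough to prove that $D_n\preceq K_3^2\epsilon$.

**Step 1: A comparison inequality.** Fix $k<n$ with $\tau_k\ge\tau_n/2$. Let $w'$ be either $w_k$ or $u_k\beta$. Put $\theta'=b_kPw'$ and $E'=\|P\beta-\theta'\|_\Sigma^2$, and define
$$\Xi_j=\frac{b_k}2\|P(w_j-w')\|^2+\int_{\sigma_k}^{\sigma_j}(s^{L-1}-b_k)\,s\,ds\ \ge0 .$$
Since $\sigma\Delta\sigma=w^\top\Delta w$,
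$$\Delta\Xi\le(P\theta-\theta')^\top\Delta w+(b-b_k)\,w^\top Q\Delta w+\frac{K_2^C}U\big(\|P\Delta w\|^2+(\Delta\sigma)^2\big).$$
By convexity, the drift of the first term is at most $\frac12\gamma u(E'-E)$. By Lemma B.4 and $\vartheta\operatorname{tr}(P\Sigma)\le\epsilon$, the drift of the second term and the whole third term are $\preceq\gamma U(\gamma E+\delta)$. By (A.4), the martingale parts of the first two terms sum to
$$\preceq\Big(\vartheta\sum_j\gamma_j(E_j+E'+\delta)\Big)^{1/2}\le\frac U{K_3}\sum_j\gamma_j(E_j+E'+\delta)+K_3U\delta .$$
Let $t=\tau_n-\tau_k$. If $E_j\ge E'$ for all $k\le j<n$, then summing over $j$ and absorbing the small multiples of $E_j-E'$ gives
$$
\sum_{k\le j<n}\gamma_j(E_j-E')\preceq\frac{\Xi_k}U+\frac{tE'}{K_3}+(t+K_3)\delta. \tag{D.1}
$$

**Step 2: Shrinking the window.** Let $e(t)$ be the minimum of $E_j$ over the steps $j<n$ with $\tau_n-\tau_j\le t$.

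First take $w'=u_k\beta$, where $k$ is the first step with $\tau_k\ge\tau_n/2$. Then $E'=0$. Moreover $\|Pz_k\|^2\lesssim\vartheta V$, so $\Xi_k\preceq R^2/U=UT\delta$. Thus (D.1) gives $e(\tau_n/2)\preceq K_3\delta$.

Next let $1/K_3\le t\le\tau_n/2$, and let $k$ attain $e(t)$. If $\tau_n-\tau_k\le t/2$, then $e(t/2)=e(t)$. Otherwise take $w'=w_k$, so that $\Xi_k=0$ and $E'=e(t)$. The steps counted in $e(t/2)$ have total length at least $t/4$. So (D.1) gives
$$e(t/2)-e(t)\preceq e(t)/K_3+K_3^2\delta .$$
After $O(\Lambda)$ halvings, we find a step $k$ with $\tau_n-\tau_k\le1/K_3$ and $D_k\preceq K_3^2\epsilon$.

**Step 3: The final window.** Let $o$ be the oscillation of $u$ on $[k,n]$. By (A.1), $\sqrt{D_j}\le\sqrt{D_k}+o$ on this window. By Lemma B.4(iii), $o\preceq\sqrt\epsilon+K_3^{-1}\max_j\sqrt{D_j}$. Hence $D_n\preceq K_3^2\epsilon$. ∎

## E Scaling in Steps and Samples

**Proof of Theorem 4.2.** The first claim in (3) is (H1). The second claim and the range of $n$ follow by summing $1=\Delta\tau_j/\gamma_j$. The third claim is Proposition D.1. Finally, both $S(\tau)/\tau$ and $\|\beta-\beta^{(\tau)}\|_\Sigma^2$ are at most $2F(\tau)$. ∎

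**Proof of Theorem 4.3.** Write $\tau=\tau_n$, and let $T$ satisfy the constraint. If $T\le\tau$, then $F(\tau)\le F(T)$ and we are done.

Let $T>\tau$. Since $sV(s)/S(s)$ is nondecreasing, (3) gives
$$n=\widetilde O\Big(\frac{t_{\rm flow}(\tau)}\eta+\frac{\tau V(\tau)}{B\,S(\tau)}\Big).$$
The constraint allows us to absorb the first term into the left side. Hence $S(\tau)/\tau=\widetilde O(V(\tau)/(Bn))$. The function $F$ is convex, and $-F'(\tau)\le S(\tau)/\tau^2$. Since $V(s)/s$ is nondecreasing,
$$F(\tau)\le F(T)+\frac{T\,S(\tau)}{\tau^2}\le F(T)+\widetilde O\Big(\frac{V(T)}{Bn}\Big).$$
The loss bound of Theorem 4.2 completes the proof. ∎

**Proof of Corollary 5.1.**

**Step 1: Admissibility.** For $1\le\tau\le d^a$, integral comparison gives $S\asymp\tau^{1-p}$, $F\asymp\tau^{-p}$ and $V=\widetilde\Theta(\tau^\alpha)$. Take $\tau_+=\Lambda^{-C}(B/\eta)^{1/(p+\alpha-1)}$ with $C$ large. Then the first condition in (2) holds. For the second, note that
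$$\Gamma\le C\min\{\eta\tau^{1-p},(\eta\tau)^{-p}\},\qquad\frac{\Gamma V}{B\tau}\le C\min\{\eta\tau^2,\tau^{-p}\}.$$
Both minima are bounded by a positive power of $\eta$.

**Step 2: The upper bound.** For $n\ge1/\eta$, (3) reads
$$n=\widetilde\Theta\big(\tau_n^{[1+p(L-1)]/L}/\eta+\tau_n^{p+\alpha}/B\big).$$
So the stated range of $N$ is covered, and
$$\tau_n=\widetilde\Theta\big(\min\{(\eta n)^{L/[1+p(L-1)]},\,N^{1/(p+\alpha)}\}\big).$$
Theorem 4.2 gives $\mathcal L(\theta_n)=\widetilde O(\tau_n^{-p})$.

**Step 3: The lower bound.** Let $h$ be the projection of $\beta-b_nm_n$ onto the modes with $\lambda_i\le1/(K_3\tau_n)$. On these modes, $b_nv_n\le1/2$ by (A.6). Hence $\|h\|_\Sigma^2\ge c(K_3\tau_n)^{-p}$. By Lemma A.2(ii) and $b_n^2\vartheta\le\gamma_n$,
$$b_n|z_n^\top\Sigma h|\preceq(K_4\tau_n)^{-1/2}\|h\|_\Sigma .$$
Therefore
$$2\mathcal L(\theta_n)\ge\|h\|_\Sigma^2-2b_n|z_n^\top\Sigma h|\ge c(K_3\tau_n)^{-p}.$$
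Substituting the value of $\tau_n$ from Step 2 gives (4). ∎

**Proof of Proposition 5.2.** (a) The gradient noise has conditional covariance at least $\Sigma/B$, and its increments are orthogonal. Hence
$$
2\,\mathbb E\mathcal L\ge\sum_i\lambda_i\beta_i^2(1-\gamma\lambda_i)^{2n}+\frac{\gamma^2}B\sum_i\lambda_i^2\sum_{j<n}(1-\gamma\lambda_i)^{2j}\ge\sum_i\lambda_i\beta_i^2e^{-4\lambda_iT}+\frac{cV(T)}N .
$$
The right side is at least $c(T^{-p}+T^\alpha/N)$.

(b) We use Assouad's argument, with independent uniform signs. Flipping the sign of $\beta_i$ changes the law of the sample by Kullback–Leibler divergence $2N\lambda_i\beta_i^2$. For $i\ge CN^{1/(1+ap)}$, this is at most $1/2$. By Pinsker's inequality, any estimator then gets the sign of $\beta_i$ wrong with probability at least $1/4$. Each such error costs at least $\lambda_i\beta_i^2/2$. The assumptions of Corollary 5.1 give $d\ge2CN^{1/(1+ap)}$, so summing over these $i$ yields $cN^{-ap/(1+ap)}$. ∎
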